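\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Ind}{\mathbb I}
\newcommand{\nH}{\mathcal H}
\newcommand{\nF}{\mathcal F}
\newcommand{\nK}{\mathcal K}
\newcommand{\nN}{\mathcal N}
\newcommand{\nS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\bar\theta}

\title{The Sample Complexity of Conditional Risk Minimization,\\ With or Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given one trajectory of a stationary process, we want to select a hypothesis with small expected loss on the next point, conditioned on the last $d$ points. Zimin and Lampert (2015) proved a concentration bound for this problem when the process is $\beta$-mixing and has a smooth density that is bounded above and below. We remove the density assumptions and replace mixing by a weaker memory coefficient, which vanishes for every Markov process of order $d$. We then determine the minimax sample complexity up to constant factors. For a finite class $\nH$, $s$-H\"older conditional risks, $D$-dimensional histories and memory coefficients bounded by a regularly decaying sequence $\bt_j$, accuracy $t$ with confidence $1-\delta$ takes
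\[
\Theta\Bigg(\frac{\log|\nH|}{\delta\,t^{2+D/s}}\bigg(1+\sum_{j:\,\bt_j>t\delta}\min\Big\{1,\frac{\bt_j}{\delta}\Big\}\bigg)\Bigg)
\]
samples. The upper bound extends to infinite classes through covering numbers. Under the original assumptions the same estimator is also accurate at all histories simultaneously, and for exponential mixing it lowers the exponent of $1/t$ from $2+D$ to $2+D/2$.
\end{abstract}

\section{Introduction}
Data that arrive over time usually say something about the data that will come next. A filter for network traffic, for instance, meets different packets during an attack than on a quiet night, and the last few packets indicate which situation it is in. It should therefore use the classifier that is best for the present situation. Zimin and Lampert (2015) formalized this task as minimization of the \emph{conditional risk} given a finite history, and proved a finite sample bound for a kernel estimator of that risk.

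Their bound has two limitations. It requires the process to mix and to have a density bounded away from zero, which excludes many simple processes. It also comes without a lower bound, so it does not tell us how many samples the problem needs.

Both assumptions serve to guarantee that every history is observed often. A learner, however, only has to be accurate at the history that actually occurs, and a stationary process can only rarely be in a place it has seldom visited. Two difficulties arise when we turn this remark into a sharp bound. The visited histories may lie close to a curve or a surface, which makes smoothness hard to exploit. They also depend on earlier losses, so we cannot treat them as a fixed design.

This paper contributes:
\begin{itemize}
\item an \textbf{estimator of the conditional risk} that needs no knowledge of the distribution of the histories or of the strength of the dependence,
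\item a \textbf{concentration bound} at the observed history, uniform over the hypotheses, that assumes no mixing, ergodicity or density and allows any degree of smoothness,
\item a \textbf{matching lower bound}, which shows that the joint dependence on accuracy, confidence, number of hypotheses and memory is optimal up to a constant factor,
\item a bound that is \textbf{uniform over all histories} under the assumptions of Zimin and Lampert, with a faster rate than theirs.
\end{itemize}

\section{Risk minimization}
Let $(z_i)_{i\in\ZZ}$ be a stationary process with values in $\mathcal Z=[0,1]^k$. Indexing by $\ZZ$ is no restriction, since a one-sided stationary process can be extended. We write $z_i^j=(z_i,\dots,z_j)$ and observe $z_1^N$. We fix a history length $d<N$ and put
\[
x_i=z_{i-d+1}^i\in[0,1]^D,\qquad D=kd,\qquad n=N-d .
\]
For a hypothesis set $\nH$ and a measurable loss $\ell:\nH\times\mathcal Z\to[0,1]$, the conditional risk is
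\[
R(h,x)=\EE[\ell(h,z_{i+1})\mid x_i=x].
\]
We look for $\hat h$ with small \emph{excess risk} $R(\hat h,x_N)-\inf_hR(h,x_N)$. If $\hat h$ minimizes an estimate $\hat R(\cdot,x_N)$, its excess risk is at most $2\sup_h|\hat R(h,x_N)-R(h,x_N)|$. We prove upper bounds for this uniform deviation and lower bounds for the excess risk, so the results apply to both.

The bound that we improve is Theorem 2 of Zimin and Lampert (2015). It assumes that $x_i$ has a density with values in $[D_0,D_1]$, where $D_0>0$, that this density and its product with $R(h,\cdot)$ have bounded second derivatives, and that the loss is Lipschitz in $h$. For $k=1$, a bandwidth $b\le c\sqrt t$ and $N=4\mu ad$, it has the form
\begin{equation}\label{eq:old}
\PP\Big[\sup_{h,x}|\hat R(h,x)-R(h,x)|>t\Big]\le\mathrm{poly}\Big(\frac1{tb}\Big)\Big(\nN e^{-c\mu t^2b^{2D}}+\mu\beta(2ad)\Big).
\end{equation}
Here $\nN$ is a covering number at a scale of order $tb^D$. The mixing coefficient $\beta(j)$ is the total variation distance between the law of $(z_{-\infty}^0,z_j^\infty)$ and the product of its marginals. Even for independent data, \eqref{eq:old} is informative only when $N\gtrsim t^{-(2+D)}$.

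\section{Related work}
Conditional risk minimization was developed further by Zimin and Lampert (2017, 2018). Those papers do not need mixing. They assume computable upper bounds on the discrepancies between conditional distributions, and their guarantees contain the probability of an exceptional set, which has to be controlled separately. Kuznetsov and Mohri (2015) bound the conditional risk by a weighted empirical risk plus a discrepancy term. Brock and Nagler (2026) prove fast rates for weighted risk minimization under $\beta$- and $\rho$-mixing, for the marginal risk at the next step. None of these works gives the minimax sample complexity of our problem.

For independent data, the optimal rates of smooth regression are due to Stone (1982), and Wang et al.\ (2024) give finite sample bounds for optimization with kernel weights. Under mixing, uniform rates for kernel estimators were obtained by Masry (1996) and Hansen (2008), and over function classes by Escanciano (2020) and Alvarez and Pinto (2023). These results require a density. Viennet (1997) showed that summable $\beta$-coefficients suffice for the i.i.d.\ rate in integrated density estimation. Deb and Mukherjee (2024) bound empirical processes for non-summable coefficients as well.

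Without mixing, Yakowitz et al.\ (1999) prove consistency for ergodic processes with a Lipschitz regression function. The work of Delattre and Ga\"iffas (2011) is closest to our case of zero memory. They treat one regression function with martingale errors and smoothness $s\le1$. Their rate is random, and they use mixing to make it deterministic. Han et al.\ (2021) show that finite-state Markov chains can be predicted optimally without mixing. We follow them in aggregating over suffixes of the sample.

Our proofs borrow several other ideas. Fitting a function by testing residuals on a family of sets goes back to Yatracos (1985) and Davies and Kovac (2001). Our memory coefficient is a conditional version of the mixingale coefficients of McLeish (1975). Telescoping over lags is used by Dedecker and Rio (2000), and delays are used against dependent noise by Ab\'el\`es et al.\ (2025). The second step of Lemma~\ref{lem:count} is an eluder dimension argument (Russo and Van Roy, 2013), which Grant and Leslie (2020) and Maran et al.\ (2024) applied to smooth functions. Used on each cell of a partition separately, that argument loses a logarithmic factor. We remove this factor by pooling information across cells. Finally, processes with long constant stretches are a classical source of lower bounds under mixing (Doukhan et al., 1994).

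\section{Results}
We first define the assumptions and the estimator, then state the theorems, and then give the proofs. The class $\nH$ is finite with $|\nH|\ge2$, except in Corollary~\ref{cor:inf}. Throughout, $t,\delta\in(0,1)$. Constants $c,C>0$ may change from line to line. They depend only on $k$, $d$, the parameters $s,B,r$ below, and the density bounds when these are assumed. We write $\|g\|_Q=\sup_Q|g|$.

\begin{definition}
Let $s>0$, $B\ge1$ and $\kappa=\lceil s\rceil-1$. The \textbf{H\"older ball} $\nF$ consists of all $f:[0,1]^D\to[0,1]$ whose partial derivatives up to order $\kappa$ are bounded by $B$, and whose derivatives of order $\kappa$ are $(s-\kappa)$-H\"older with constant $B$.
\end{definition}

By Taylor's theorem there is a constant $B_1\ge1$ such that, on any cube of side $\varrho$, every $g\in\nF-\nF$ is within $B_1\varrho^s$ of a polynomial of degree at most $\kappa$. We call it the Taylor polynomial of $g$ on that cube. The assumptions of \eqref{eq:old} imply $R(h,\cdot)\in\nF$ for $s=2$ and a suitable $B$.

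\begin{definition}
For $j\ge1$, the $j$-th \textbf{memory coefficient} is
\[
\theta(j)=\EE\max_{h\in\nH}\Big|\EE\big[\ell(h,z_{i+1})\,\big|\,x_i,\ z_{-\infty}^{i-d+1-j}\big]-R(h,x_i)\Big|.
\]
\end{definition}

This coefficient measures what the remote past adds to the current history when we predict the next loss. We show below that $\theta(j)\le2\beta(j)$. There is no reverse inequality: $\theta\equiv0$ for every Markov process of order $d$, including periodic, deterministic and non-ergodic ones. An example is $z_{i+1}=(z_i+e_{i+1})/2$ with independent fair bits $e_i$. It is not $\beta$-mixing, because $z_i$ determines the whole past, and its conditional risk is as smooth as the loss.

\begin{definition}
A \textbf{profile} is a nonnegative sequence $(\bt_j)_{j\ge1}$ such that $j^r\bt_j$ is non-increasing for some $r\in(0,1]$. For a profile we set
\[
\Lambda(t,\delta)=1+\sum_{j:\,\bt_j>t\delta}\min\Big\{1,\frac{\bt_j}\delta\Big\},
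\qquad
N^*(t,\delta)=\frac{\Lambda(t,\delta)\log|\nH|}{\delta\,t^{2+D/s}}.
\]
\end{definition}

The zero sequence is a profile, and so are $Ae^{-qj}$ and $Aj^{-q}$ for all $A,q>0$.

We now construct the estimator for a target accuracy $t$. Let $p$ be the number of monomials of degree at most $\kappa$ in $D$ variables, and let $C_0=2^{p+4}(p+3)$. The bandwidth $b=2^{-J}$ is the largest power of two with
\[
\eps:=B_1b^s\le t/C_0 .
\]
Partition $[0,1]^D$ into $M=b^{-D}$ cubic \emph{cells} $Q_v$ with lower corners $bv$, $v\in\{0,\dots,2^J-1\}^D$. Then $\eps\asymp t$ and $M\asymp t^{-D/s}$. For $x\in Q_v$, let $\phi(x)\in[0,1]^p$ be the vector of these monomials evaluated at $x/b-v$. For $a\in\ZZ^p$ and $v'\in\ZZ^D$ define a \emph{window}, its weight, and a kernel:
\[
A_{v,a}=\{x\in Q_v:\langle a,\phi(x)\rangle>0\},\quad
w(a)=1+\log(1+|a|_\infty),\quad
\nK(v')=(1+|v'|_\infty)^{-D-1}.
\]

\begin{definition}
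For an interval $I$ of indices, $h\in\nH$ and $f\in\nF$, let
\[
T_v(f;h,I)=\sup_{a\in\ZZ^p}\frac1{w(a)}\bigg(\Big|\sum_{i\in I:\,x_i\in A_{v,a}}\big(\ell(h,z_{i+1})-f(x_i)\big)\Big|-\eps\,\#\{i\in I:x_i\in A_{v,a}\}\bigg).
\]
For $x\in Q_v$ put $\hat R_I(h,x)=\hat f(x)$, where
\begin{equation}\label{eq:est}
\hat f\in\operatorname*{argmin}_{f\in\nF}\ \max_{v'}\ \nK(v-v')\,T_{v'}(f;h,I).
\end{equation}
The \textbf{empirical conditional risk} $\hat R(h,x)$ is a median of the values $\hat R_{I_m}(h,x)$ over the suffixes $I_m=\{N-m,\dots,N-1\}$, $m=1,\dots,n$.
\end{definition}

The estimator thus looks for a smooth function whose residuals have small averages on all windows, and gives less weight to distant cells. The choice $a=0$ shows that $T_v\ge0$. The objective in \eqref{eq:est} is measurable in the data and continuous on the compact set $\nF$, so a measurable minimizer exists. We fix one that depends only on $v$ and the sequence $(x_i,\ell(h,z_{i+1}))_{i\in I}$.

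Our main result is the following.

\begin{theorem}\label{thm:up}
Assume that
\begin{itemize}
\item $R(h,\cdot)\in\nF$ for every $h\in\nH$,
\item $\theta(j)\le\bt_j$ for all $j$, where $(\bt_j)$ is a profile.
\end{itemize}
If $N\ge CN^*(t,\delta)$, then
\[
\PP\Big[\max_{h\in\nH}|\hat R(h,x_N)-R(h,x_N)|>t\Big]\le\delta .
\]
\end{theorem}

No method can use fewer samples, up to a constant factor, even if the process is known to be mixing.

\begin{theorem}\label{thm:low}
Fix a profile, an integer $K\ge2$ and $t,\delta\le c$. There are a class with $|\nH|=K$ and a loss with the following property. If $N\le cN^*(t,\delta)$, then for every, possibly randomized, learner $\hat h$ there is a stationary process such that
\begin{itemize}
\item the assumptions of Theorem~\ref{thm:up} hold,
\item $\beta(j)\le\bt_j$ for all $j>3d$,
\item $\PP[R(\hat h,x_N)-\min_hR(h,x_N)>t]>\delta$.
\end{itemize}
\end{theorem}

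Evaluating the sum in $\Lambda$ gives the following orders, where $V=\log|\nH|$.
\[
\begin{array}{lll}
\bt_j&\Lambda(t,\delta)&\text{optimal accuracy for small fixed }\delta\\\hline
0&1&(V/N)^{s/(2s+D)}\\
e^{-qj}&\log(e/\delta)&(V/N)^{s/(2s+D)}\\
j^{-q},\ q>1&\delta^{-1/q}&(V/N)^{s/(2s+D)}\\
j^{-1}&\delta^{-1}\log(e/t)&\big((V/N)\log(N/V)\big)^{s/(2s+D)}\\
j^{-q},\ q<1\quad&\delta^{-1/q}\,t^{1-1/q}\quad&(V/N)^{s/((1+1/q)s+D)}
\end{array}
\]

If we restore mixing and the lower bound on the density, the same estimator is accurate at every history. Let $\Lambda_\beta$ denote $\Lambda$ with $\beta(j)$ in place of $\bt_j$.

\begin{theorem}\label{thm:sup}
Assume that
\begin{itemize}
\item $R(h,\cdot)\in\nF$ for every $h\in\nH$,
\item $\beta(j)\to0$, and $\PP[x_i\in A]\ge D_0\operatorname{vol}(A)$ for all Borel sets $A\subseteq[0,1]^D$, where $D_0>0$.
\end{itemize}
If $N\ge Ct^{-2-D/s}\,\Lambda_\beta(t,\delta t^{D/s})\log\frac{|\nH|}{t\delta}$, then
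\[
\PP\Big[\sup_{h,x}|\hat R(h,x)-R(h,x)|>t\Big]\le C\delta .
\]
\end{theorem}

For $s=2$ and exponential mixing this requires $t^{-(2+D/2)}$ samples up to logarithms, against $t^{-(2+D)}$ in \eqref{eq:old}. The exponent is the classical one from regression. We include the theorem so that the conclusion of \eqref{eq:old} is covered as well.

Two corollaries remove the need to fix $t$ in advance and the finiteness of $\nH$.

\begin{corollary}\label{cor:adapt}
There is an estimator $\tilde R$, not depending on $t$, $\delta$ or the profile, for which Theorem~\ref{thm:up} holds for all $t$ and $\delta$. In particular, for every stationary Markov process of order $d$ with $R(h,\cdot)\in\nF$ for all $h$, the error $\mathcal E=\max_h|\tilde R(h,x_N)-R(h,x_N)|$ satisfies
\[
\PP[\mathcal E>t]\le\frac{C\log|\nH|}{Nt^{2+D/s}}\quad\text{for all }t,
\qquad
\EE\,\mathcal E\le C\Big(\frac{\log|\nH|}N\Big)^{s/(2s+D)}.
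\]
\end{corollary}

Let $\nN_1(\gamma,m)$ be the largest $\gamma$-covering number of $\{\ell(h,\cdot):h\in\nH\}$ in the empirical $L_1$ distance on $m$ points. For infinite $\nH$, we define $\theta(j)$ as the supremum over finite subclasses.

\begin{corollary}\label{cor:inf}
Let $\nH$ be arbitrary and let $x_i$ have a density bounded by $D_1$. For suitable estimators, and with $(2t,2\delta)$ in place of $(t,\delta)$ in the conclusions,
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:up} holds with $|\nH|$ replaced by $1+\sup_m\nN_1(c\,\delta\,t^{1+D/\min\{s,1\}},m)$,
\item[(b)] Theorem~\ref{thm:sup} holds with $|\nH|$ replaced by $1+\nN_1(c\,t^{1+D/s},n)$.
\end{enumerate}
\end{corollary}

We prepare the proofs with four lemmas. Given $(t,\delta)$, write $\Lambda=\Lambda(t,\delta)$, $j_0=\#\{j:\bt_j>\delta\}$ and $j_*=\#\{j:\bt_j>t\delta\}$. For every non-increasing sequence that tends to zero, the definition of $\Lambda$ gives
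\begin{equation}\label{eq:Lam}
j_0+1\le\Lambda,\qquad t(j_*+1)\le\Lambda,\qquad\sum_{j_0<j\le j_*}\bt_j\le\delta\Lambda .
\end{equation}

\begin{lemma}\label{lem:basic}
\textup{(i)} $\theta(j)\le2\beta(j)$. \textup{(ii)} For a profile and $A\ge1$, $\Lambda(t/A,\delta/A)\le2A^{1+2/r}\Lambda(t,\delta)$.
\end{lemma}

\begin{proof}
(i) Choose the maximizing $h$ and the sign $\sigma$ in the definition of $\theta(j)$ as functions of $x_i$ and the remote past. Then $\theta(j)=\EE[\sigma(\ell(h,z_{i+1})-R(h,x_i))]$. The integrand lies in $[-1,1]$, and its mean becomes zero if the remote past is replaced by an independent copy.

(ii) The terms with $j\le j_*$ grow by a factor of at most $A$. For $j>j_*$ we have $\bt_j\le t\delta((j_*+1)/j)^r$. Hence there are at most $A^{2/r}(j_*+1)$ new terms, each at most $At$. Now use \eqref{eq:Lam}.
\end{proof}

The second lemma controls the residuals of the true risk. Put
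\[
\Psi_v=\max_{h\in\nH}\ \max_{m\le n}\ T_v\big(R(h,\cdot);h,\{1,\dots,m\}\big).
\]
Since $x_i$ lies in only one cell, the memory term in the bound does not grow with the number of cells.

\begin{lemma}\label{lem:conc}
Let $0\le j_0\le j_1$ be any integers, $L_0=d+j_0+1$ and $L=d+j_1+1$. Suppose that $0<\eta\le\eps/(16L_0)$, $U\ge8L$ and $\eta U\ge C\log|\nH|$ for a large enough $C$. Then
\[
\sum_v\PP[\Psi_v>U]\le Me^{-\eta U/4}+\frac{4n}U\bigg(8\eta\sum_{j_0<j\le j_1}\theta(j)+\theta(j_1+1)\bigg).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G_i$ be the $\sigma$-algebra generated by $z_{-\infty}^{i+1}$, and put
\[
\xi_i(h)=\ell(h,z_{i+1})-R(h,x_i),\qquad
\gamma_{i,j}=\max_h\big|\EE[\xi_i(h)\mid x_i,\mathcal G_{i-d-j}]\big|.
\]
Then $\EE\gamma_{i,j}=\theta(j)$. Fix $v$, and let $\nu=(h,a,\sigma)$ range over $\nH\times\ZZ^p\times\{\pm1\}$. Let $\tau$ be the first $m\ge1$ such that
\[
\sum_{i=1}^m\Ind[x_i\in A_{v,a}]\,(\sigma\xi_i(h)-\eps)>Uw(a)\quad\text{for some }\nu .
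\]
Thus $\{\Psi_v>U\}=\{\tau\le n\}$. We stop the sums with a delay of $L$ steps. Define
\[
\chi_i(\nu)=\Ind[x_i\in A_{v,a}]\,\Ind[\tau>i-L],\qquad Y_i(\nu)=\chi_i(\nu)(\sigma\xi_i(h)-\eps).
\]
Then $|Y_i|\le2$, and $\chi_i$ is determined by $x_i$ and $\mathcal G_{i-L}$. Further, let
\[
G_m(\nu)=\exp\Big(\eta\sum_{i=1}^mY_i(\nu)-\tfrac12\eta Uw(a)\Big),\quad
\Phi_m=\log\Big(1+\sum_\nu G_m(\nu)\Big),\quad
q_m(\nu)=G_m(\nu)e^{-\Phi_m},
\]
with $q_m=q_0$ for $m<0$. The assumption on $\eta U$ gives
\[
\Phi_0\le2|\nH|e^{-\eta U/2}\sum_{a\in\ZZ^p}(1+|a|_\infty)^{-\eta U/2}\le e^{-\eta U/4}.
\]
Fewer than $L$ nonzero increments follow $\tau$. So on $\{\tau\le n\}$ we have $\Phi_n\ge\eta U/2-2\eta L\ge\eta U/4$. As $\Phi_n\ge0$ always,
\begin{equation}\label{eq:markov}
\tfrac14\eta U\,\PP[\Psi_v>U]\le\EE\Phi_n .
\end{equation}

We now bound the increments of $\Phi$. From $\log(1+y)\le y$, and $e^y-1\le y+y^2$ for $|y|\le1$,
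\[
\Phi_i-\Phi_{i-1}\le\sum_\nu q_{i-1}(e^{\eta Y_i}-1)\le\eta\sum_\nu q_{i-1}\chi_i\,(\sigma\xi_i(h)-\eps+4\eta).
\]
In one step each $\log q_m(\nu)$ changes by at most $4\eta$. Consequently
\[
\sum_\nu|q_m-q_{m-1}|\le8\eta,\qquad
|q_{i-L_0}-q_{i-1}|\le(e^{\eps/4}-1)\,q_{i-1}\le\tfrac\eps2\,q_{i-1}.
\]
Since also $4\eta\le\eps/2$, the term $-\eps$ pays for replacing $q_{i-1}$ by $q_{i-L_0}$:
\[
\Phi_i-\Phi_{i-1}\le\eta\sum_\nu q_{i-L_0}\,\chi_i\,\sigma\xi_i(h).
\]
Now write
\[
q_{i-L_0}=\sum_{j_0<j\le j_1}(q_{i-d-j}-q_{i-d-j-1})+q_{i-L}.
\]
We condition the $j$-th term on $(x_i,\mathcal G_{i-d-j})$ and the last term on $(x_i,\mathcal G_{i-L})$. Using $\sum_\nu q_{i-L}\le1$, we obtain
\[
\EE[\Phi_i-\Phi_{i-1}]\le\eta\,\EE\bigg[\Ind[x_i\in Q_v]\Big(8\eta\sum_{j_0<j\le j_1}\gamma_{i,j}+\gamma_{i,j_1+1}\Big)\bigg].
\]
Summing over $i$ and $v$, and using \eqref{eq:markov} and $\eta U\ge4$, proves the lemma.
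\end{proof}

The remaining two lemmas are deterministic. Let $C_1=2p+4$.

\begin{lemma}\label{lem:fit}
Suppose that $\max_{v'}\nK(v-v')T_{v'}(R(h,\cdot);h,I)\le U$. Let $g=\hat f-R(h,\cdot)$, with $\hat f$ from \eqref{eq:est}. Then for every $v'$,
\begin{equation}\label{eq:fit}
\sum_{i\in I:\,x_i\in Q_{v'}}\big(|g(x_i)|-C_1\eps\big)_+\le\frac{CU}{\nK(v-v')}\log\big(2+\|g\|_{Q_{v'}}/\eps\big).
\end{equation}
\end{lemma}

\begin{proof}
The objective in \eqref{eq:est} is at most $U$ at both $R(h,\cdot)$ and $\hat f$. Hence for every $a$,
\[
\sum_{i\in I:\,x_i\in A_{v',a}}(g(x_i)-2\eps)\le2Uw(a)/\nK(v-v').
\]
Express the Taylor polynomial of $g$ on $Q_{v'}$ in the basis $\phi$, divide it by $\eps$, and round its coefficients. This gives a polynomial $P$ with integer coefficients and $|g/\eps-P|\le p+1$ on $Q_{v'}$. Choose $a$ with $\langle a,\phi\rangle=P-(p+3)$. Then $g>2\eps$ on $A_{v',a}$, and this window contains all points of $Q_{v'}$ at which $g>C_1\eps$. So the left side above is at least $\sum(g(x_i)-C_1\eps)_+$, summed over the sample points in $Q_{v'}$. By equivalence of norms on polynomials, $|a|_\infty\le C(1+\|g\|_{Q_{v'}}/\eps)$. The same argument applies to $-g$.
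\end{proof}

Fix any sequence $x_1,\dots,x_{n+1}$ and an integer $\mu\ge1$. Call a time $m\le n$, with $x_{m+1}\in Q_v$, \emph{$\mu$-uncertain} if some \emph{witness} $g\in\nF-\nF$ has $|g(x_{m+1})|>C_0\eps$ and satisfies, for all $v'$,
\begin{equation}\label{eq:unc}
\sum_{i\le m:\,x_i\in Q_{v'}}\big(|g(x_i)|-C_1\eps\big)_+\le\frac{\mu\eps}{\nK(v-v')}\log\big(2+\|g\|_{Q_{v'}}/\eps\big).
\end{equation}

\begin{lemma}\label{lem:count}
For every set $\nS$ of cells and every $\lambda\ge1$, the number of $\mu$-uncertain times $m$ with $x_{m+1}$ in a cell of $\nS$ is at most
\[
C\mu\big(|\nS|\log^2(2\lambda)+M\lambda^{-2}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: in most cells, witnesses are not much larger than $\eps$.}
A cell becomes \emph{filled} at the index of its $\mu$-th visit. Let $\alpha=1/(2\kappa+1)$, and let $l_0\ge1$ be an integer constant chosen below. For a cell $Q_v$ that becomes filled, consider the dyadic cube of side $2^lb$ that contains it. Call this cube \emph{dense for $v$} if, when $Q_v$ becomes filled, at least a fraction $2^{-\alpha l}$ of its cells are filled. Let $l(v)$ be the smallest $l\in[l_0,J]$ for which this holds, and $\max\{l_0,J+1\}$ if there is none. For cells that are never filled put $l(v)=l_0$.

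A given cube fails to be dense only for those of its cells that are filled first, and these form a fraction of less than $2^{-\alpha l}$. Hence
\begin{equation}\label{eq:levels}
\#\{v:l(v)>l\}\le M2^{-\alpha l}\qquad\text{for all integers }l\ge l_0 .
\end{equation}
We claim that if $x_{m+1}\in Q_v$ and $Q_v$ is filled by time $m$, then every witness for $m$ satisfies
\begin{equation}\label{eq:size}
\|g\|_{Q_v}\le2^{Cl(v)}\eps .
\end{equation}
If $l(v)>J$, this follows from $|g|\le1\le2^{Js}\eps$. Otherwise let $l=l(v)$, let $\bar Q$ be the dense cube, let $\pi$ be the Taylor polynomial of $g$ on $\bar Q$, and put $y=\|g\|_{\bar Q}/\eps$. By \eqref{eq:unc}, each cell of $\bar Q$ that is filled by time $m$ contains a point at which
\[
|\pi|\le\eps\big(2^{ls}+C_1+2^{l(D+1)}\log(2+y)\big)=:\eps H .
\]
By equivalence of norms, $\pi$ oscillates by at most $C2^{-l}\|\pi\|_{\bar Q}$ on each cell.

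We use the Remez inequality of Brudnyi and Ganzburg (1973): if $\pi$ has degree at most $\kappa$ and a measurable set $E\subseteq\bar Q$ has relative volume $\rho>0$, then $\|\pi\|_{\bar Q}\le(4D/\rho)^\kappa\|\pi\|_E$. Applied to the union of the filled cells, it gives
\[
\|\pi\|_{\bar Q}\le(4D)^\kappa2^{l/2}\big(C2^{-l}\|\pi\|_{\bar Q}+\eps H\big).
\]
Choose $l_0$ so that $(4D)^\kappa C2^{-l_0/2}\le1/2$. Then $y\le2^{Cl}\log(2+y)$, which implies \eqref{eq:size}.

\emph{Step 2: the cell $Q_v$ accounts for at most $C\mu\,l(v)^2$ uncertain times.}
There are at most $\mu$ times $m$ with $x_{m+1}\in Q_v$ at which $Q_v$ is not yet filled. Consider the remaining uncertain times, and write $l=l(v)$ and $C_2=C_1+2$. For each such $m$, let $\phi_m=\phi(x_{m+1})$, and let $\eps\langle e_m,\phi\rangle$ be the Taylor polynomial of a witness on $Q_v$. By \eqref{eq:size} and the choice of $C_0$,
\[
|e_m|_2\le2^{Cl},\qquad|\langle e_m,\phi_m\rangle|\ge C_0-1\ge3\cdot2^{p+1}C_2 .
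\]
By \eqref{eq:unc} with $v'=v$ and by \eqref{eq:size}, at most $C\mu l$ earlier times $m'$ have $|\langle e_m,\phi_{m'}\rangle|>C_2$. A greedy coloring therefore splits the times into at most $C\mu l$ classes, in each of which $|\langle e_m,\phi_{m'}\rangle|\le C_2$ whenever $m'<m$.

Fix a class. Let $\mathcal C_j$ be the symmetric convex set of all $e$ with $|e|_2\le2^{Cl}$ and $|\langle e,\phi_{m'}\rangle|\le C_2$ for the first $j$ members $m'$. It contains the unit ball, because $|\phi_{m'}|_2\le\sqrt p\le C_2$. If $m$ is the next member, then $e_m\in\mathcal C_j$. The sets
\[
\frac12\Big(\mathcal C_{j+1}+\frac{3iC_2}{\langle e_m,\phi_m\rangle}\,e_m\Big),\qquad0\le i<2^{p+1},
\]
therefore lie in $\mathcal C_j$. They are disjoint, since their inner products with $\phi_m$ lie in disjoint intervals. Hence $\operatorname{vol}\mathcal C_j\ge2\operatorname{vol}\mathcal C_{j+1}$, and the class has at most $Cl$ members.

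\emph{Step 3: summation.} For any integer $l\ge l_0$, \eqref{eq:levels} gives
\[
\sum_{v\in\nS}l(v)^2\le l^2|\nS|+\sum_{l'\ge l}(l'+1)^2M2^{-\alpha l'}\le l^2|\nS|+CM2^{-\alpha l/2}.
\]
Take $l=l_0+\lceil(4/\alpha)\log_2\lambda\rceil$.
\end{proof}

We can now prove the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Call $m\le n$ a \emph{mistake} if $\max_h|\hat R_{\{1,\dots,m\}}(h,x_{m+1})-R(h,x_{m+1})|>t$. If a median is wrong by more than $t$, so are at least half of the values it is taken from. Markov's inequality and stationarity give
\begin{equation}\label{eq:batch}
\PP\Big[\max_h|\hat R(h,x_N)-R(h,x_N)|>t\Big]\le\frac2n\,\EE[\text{number of mistakes}].
\end{equation}

Put $u=\eps\delta n/M$ and $\eta_0=\eps/(16(d+1)\Lambda)$. The assumption on $N$ gives $\eta_0u\ge C\log|\nH|$, with $C$ as large as we need. In particular, by \eqref{eq:Lam},
\begin{equation}\label{eq:u}
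u\ge1/\eta_0\ge16(d+1)(j_*+1).
\end{equation}
For $\lambda\ge1$ we apply Lemma~\ref{lem:conc} with $j_0$ as in \eqref{eq:Lam} and
\[
U=\lambda u,\qquad\eta=\lambda^{-1/2}\eta_0,\qquad j_1+1=\lceil\lambda^{1/4}\rceil(j_*+1).
\]
Its conditions follow from \eqref{eq:Lam} and \eqref{eq:u}. Moreover,
\[
\sum_{j_0<j\le j_1}\bt_j\le\delta\Lambda+(j_1-j_*)t\delta\le3\lambda^{1/4}\delta\Lambda,
\qquad\bt_{j_1+1}\le\lambda^{-r/4}t\delta .
\]
The lemma therefore yields
\[
\sum_v\PP[\Psi_v>\lambda u]\le Me^{-\sqrt\lambda/4}+\frac{CM}{\lambda\eps\delta}\big(\lambda^{-1/4}\eps\delta+\lambda^{-r/4}t\delta\big)\le CM\lambda^{-1-r/4}.
\]
Let $\Psi_v^*=\max_{v'}\nK(v-v')\Psi_{v'}$. The kernel is at most one and is summable over $\ZZ^D$. A union bound over the offsets $v''=v-v'$ gives
\begin{equation}\label{eq:tail}
\sum_v\PP[\Psi^*_v>\lambda u]\le\sum_{v''\in\ZZ^D}\sum_{v'}\PP\big[\Psi_{v'}>\lambda u/\nK(v'')\big]\le CM\lambda^{-1-r/4}.
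\end{equation}

Let $\nS_1$ be the set of cells with $\Psi_v^*\le u$. For $\lambda=2,4,8,\dots$, let $\nS_\lambda$ be the set of cells with $\lambda u/2<\Psi_v^*\le\lambda u$. By \eqref{eq:tail}, $\EE|\nS_\lambda|\le CM\lambda^{-1-r/4}$. By Lemma~\ref{lem:fit} and $t\ge C_0\eps$, a mistake with $x_{m+1}$ in a cell of $\nS_\lambda$ is $\mu$-uncertain for $\mu=\lceil C\lambda u/\eps\rceil\le C\lambda\delta n/M$. Lemma~\ref{lem:count}, applied to each realization, gives
\begin{equation}\label{eq:sum}
\EE[\text{number of mistakes}]\le C\delta n\sum_{\lambda=1,2,4,\dots}\big(\lambda^{-r/4}\log^2(2\lambda)+\lambda^{-1}\big)\le C\delta n .
\end{equation}
So \eqref{eq:batch} is at most $C\delta$. Finally, replace $\delta$ by $\delta/C$. By Lemma~\ref{lem:basic}(ii) and the monotonicity of $\Lambda$, this changes $N^*$ by a constant factor.
\end{proof}

For the lower bound we build a process that repeats one example many times in a row, with run lengths tuned to the profile.

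\begin{proof}[Proof of Theorem~\ref{thm:low}]
We show that the excess risk is at least $ct$ with probability at least $\delta/40$. The theorem follows by applying this to $(At,A\delta)$ for a large constant $A$ and using Lemma~\ref{lem:basic}(ii).

\emph{Parameters.} Let $i_*$ be the largest $i\ge1$ with $4d2^i\le j_*$, or $0$ if there is none. Define
\[
\bar\rho_0=\delta,\qquad
\bar\rho_i=\frac{\min\{\delta,\bt_{4d2^i}\}}{8(d+1)}\quad(1\le i\le i_*),\qquad
\bar\rho_{i_*+1}=0,
\]
and $\rho_i=\bar\rho_i-\bar\rho_{i+1}\ge0$ for $0\le i\le i_*$. Then $\sum_i\rho_i=\delta$. Grouping the terms of $\Lambda$ into the ranges $j<8d$ and $4d2^i\le j<4d2^{i+1}$ shows that
\[
W:=\sum_i\rho_i2^i=\delta+\sum_{i\ge1}2^{i-1}\bar\rho_i\ge c\,\delta\Lambda .
\]
Let $\Delta_i=c_1t\delta2^i/W$ for a small constant $c_1$. Since $t2^{i_*}\le t(j_*+1)\le\Lambda$, we have
\begin{equation}\label{eq:Delta}
\Delta_i\le\tfrac12,\qquad\sum_i\rho_i\Delta_i=c_1t\delta,\qquad\sum_i\rho_i2^{-i}\Delta_i^2=\frac{(c_1t\delta)^2}W\le\frac{Ct^2\delta}\Lambda .
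\end{equation}

\emph{The process.} Let $b_0=t^{1/s}/2$ and $\Gamma=b_0\ZZ^k\cap[0,1/2]^k$. We call the elements of $\Gamma^d$ \emph{addresses}. There are at least $t^{-D/s}$ of them. Choose $2^K+1$ distinct points of $\mathcal Z$ with first coordinate above $3/4$: one \emph{blank}, and one symbol $\zeta_y$ for each \emph{label} $y\in\{0,1\}^K$. Let $\nH=\{1,\dots,K\}$, let $\ell(h,\zeta_y)=y_h$, and let $\ell=1/2$ elsewhere.

The process is indexed by $\omega\in\nH^{\Gamma^d}$. For $0\le i\le i_*$ and $m\in\ZZ$, the \emph{cluster} $(i,m)$ has scale $i$ and occupies the $(d+1)2^i$ times starting at $m$. Independently of all other clusters, it is \emph{present} with probability $\rho_i2^{-i}$, and it receives a uniform address $v$ and a label $y$. Given $v$, the bits $y_h$ are independent with means $\frac12-\Delta_i\Ind[h=\omega_v]$. A present cluster proposes $2^i$ consecutive copies of the word $(v_1,\dots,v_d,\zeta_y)$.

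Order the clusters lexicographically. A proposed copy is written into $z$ if it meets no present cluster that is higher in this order. All remaining times receive the blank. Written copies are disjoint, and the process is stationary. The presence indicators and the addresses form the \emph{skeleton}, whose law does not depend on $\omega$.

\emph{The conditional risk.} The event $E=\{x_N\in\Gamma^d\}$ occurs exactly when a written copy ends at time $N+1$. Otherwise all losses at time $N+1$ equal $1/2$. Let $\rho_i'$ be the probability that a written copy of scale $i$ ends at $N+1$. There are $2^i$ clusters that can propose such a copy. Another present cluster meets it with probability at most $2(d+1)\delta\le1/2$. Hence $\rho_i/2\le\rho_i'\le\rho_i$ and $\PP[E]\ge\delta/2$. Addresses are independent of the presence indicators, so for $v\in\Gamma^d$,
\[
R(h,v)=\tfrac12-\bar\Delta\,\Ind[h=\omega_v],\qquad
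\bar\Delta=\frac{\sum_i\rho_i'\Delta_i}{\sum_i\rho_i'}\in[c_1t/2,\,2c_1t].
\]
Take a smooth $\psi$ with values in $[0,1]$, support in $(-1/2,1/2)^D$ and $\psi(0)=1$. Then
\[
x\mapsto\tfrac12-\bar\Delta\sum_{v:\,\omega_v=h}\psi\big((x-v)/b_0\big)
\]
is a version of $R(h,\cdot)$. The bumps have disjoint supports and height at most $2^{s+1}c_1b_0^s$. So this function is in $\nF$ if $c_1$ is small enough.

\emph{Dependence.} The value $z_m$ is determined by the clusters that meet $[m-d,m+d]$. Let $j>3d$. A cluster that is relevant to both $z_{-\infty}^0$ and $z_j^\infty$ contains the times $d$ and $j-d$. Its scale thus satisfies $i\ge1$ and $4d2^i\ge j$. The probability that some such cluster is present is at most
\[
(d+1)\sum_{i\ge1:\,4d2^i\ge j}\rho_i\le\bt_j/8 .
\]
Deleting these clusters makes past and future independent. It changes their joint law, and each of the two marginals, by at most $\bt_j/8$ in total variation. Hence $\beta(j)\le3\bt_j/8$, and $\theta(j)\le\bt_j$ by Lemma~\ref{lem:basic}(i).

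Now let $j\le3d$. The label of a cluster of scale $0$ is written at most once. Therefore, given $z_{-\infty}^N$ and the skeleton, the mean of $\ell(h,z_{N+1})$ equals
\[
\tfrac12-\Delta_0\,\Ind[x_N\in\Gamma^d,\ h=\omega_{x_N}]
\]
for all $h$, unless a written copy of scale at least $1$ ends at $N+1$. The exception has probability at most $\bar\rho_1$, and the displayed quantity is a function of $x_N$. Jensen's inequality, applied to both conditional expectations in the definition of $\theta(j)$, gives $\theta(j)\le2\bar\rho_1\le\bt_{8d}\le\bt_j$.

\emph{Information.} Draw $\omega$ uniformly at random. On $E$, let $\Xi$ be the sum of $4\Delta_i^2$ over the present clusters that meet $[1,N]$ and have address $x_N$. Both $E$ and $\Xi$ are determined by the skeleton. We separate the cluster that writes $x_N$ from the others, and take a union bound over its identity. With \eqref{eq:Delta} this gives
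\begin{align*}
\EE[\Xi\,\Ind_E]&\le4\sum_i\rho_i\Delta_i^2+\frac{4\delta}{|\Gamma|^d}\sum_i\big(N+(d+1)2^i\big)\rho_i2^{-i}\Delta_i^2\\
&\le C\delta\Big(t+\frac{N\delta\,t^{2+D/s}}\Lambda\Big)\le\frac\delta{10}\log K ,
\end{align*}
by the assumptions on $t$ and $N$. So, with probability at least $\delta/4$, the event $E$ occurs and $\Xi<0.4\log K$.

Condition on such a skeleton, which fixes $v=x_N$, and on all $\omega_{v'}$ with $v'\ne v$. The variable $\omega_v$ is still uniform. It influences the sample only through the labels counted in $\Xi$. The Kullback--Leibler divergence of $\mathrm{Ber}(1/2-\Delta)$ from $\mathrm{Ber}(1/2)$ is at most $4\Delta^2$. Hence the mutual information between $\omega_v$ and the sample is at most $\Xi$.

Let $q$ be the conditional probability that $\hat h=\omega_v$. Fano's inequality gives $q\log K\le\Xi+\mathsf H(q)$, where $\mathsf H$ is the binary entropy. Since $\mathsf H(0.9)<\frac12\log2$, this forces $q<0.9$. The excess risk is therefore $\bar\Delta\ge c_1t/2$ with probability at least $\delta/40$. This holds on average over $\omega$, and hence for some $\omega$.
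\end{proof}

For uniformity over histories, mixing and the density bound take over the role of Lemma~\ref{lem:count}.

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Let $\delta'=\delta t^{D/s}$, and define $j_0$, $j_*$ and $\Lambda$ from the sequence $\beta(j)$ at $(t,\delta')$. Split each cell into a constant number of equal subcubes, so small that on each of them any polynomial of degree at most $\kappa$ oscillates by at most half of its supremum norm on the cell. Every subcube has probability at least $\rho=c/M$.

We first show that all subcubes are visited often. Let $L'=d+j_0$ and $m'=\lfloor n/(4L')\rfloor$. Split the last $m'L'$ indices before $N$ into $L'$ arithmetic progressions with difference $L'$. For a subcube $A$ let $\rho_i(A)=\PP[x_i\in A\mid z_{-\infty}^{i-L'}]$. Then
\[
\EE\max_A(\rho-\rho_i(A))_+\le\beta(j_0+1)\le\delta'.
\]
Fix a progression. Except with probability $2\delta'/\rho\le C\delta$, the sums along it satisfy $\sum_i\rho_i(A)\ge m'\rho/2$ for all $A$. By successive conditioning,
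\[
\EE\exp\Big(\sum_i\big(\rho_i(A)/2-\Ind[x_i\in A]\big)\Big)\le1 .
\]
So the progression visits every subcube at least $m'\rho/8$ times, except with probability $C\delta+CMe^{-m'\rho/8}\le C\delta$. By Markov's inequality, at least half of the progressions do so, with probability at least $1-C\delta$. In that case every suffix $I_m$ with $m\ge n/4$ has at least $cn/M$ points in each subcube.

Fix $m\ge n/4$. We apply Lemma~\ref{lem:conc} with $j_1=j_*$, $\eta=\eps/(16(d+1)\Lambda)$ and $U=c_2\eps n/M$, for a small constant $c_2$. Its conditions are checked as in \eqref{eq:u}. By stationarity and Lemma~\ref{lem:basic}(i), all $T_v(R(h,\cdot);h,I_m)$ are at most $U$, except with probability
\[
Me^{-\eta U/4}+\frac{CM}\eps(\eta\delta'\Lambda+t\delta')\le C\delta .
\]
Suppose that both good events occur. Fix $h$ and $v$, take $g$ from Lemma~\ref{lem:fit}, and let $y=\|g\|_{Q_v}/\eps$. If $c_2$ is small enough, \eqref{eq:fit} with $v'=v$ shows that each subcube of $Q_v$ contains a point at which $|g|\le\eps(C_1+\log(2+y))$. Passing to the Taylor polynomial and back, we get
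\[
y\le2C_1+3+2\log(2+y)\le2C_1+5+y/2 .
\]
Hence $y\le4C_1+10\le C_0$. We have shown that $\PP[\sup_{h,x}|\hat R_{I_m}-R|>t]\le C\delta$ for every $m\ge n/4$. The median can fail only if at least $n/4$ of these suffixes fail, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
We use the method of Lepski (1990). Let $\hat R^{(i)}$ be the estimator for accuracy $t_i=2^{-i}$. For each $h$, take the largest $j\le N$ for which the intervals $\hat R^{(i)}(h,x_N)\pm t_i$, $1\le i\le j$, have a common point, and output $\hat R^{(j)}(h,x_N)$. If the first $j'$ estimators all meet their accuracies, then $j\ge j'$ and the error is at most $3t_{j'}$.

Lemma~\ref{lem:basic}(ii) and the monotonicity of $\Lambda$ give $N^*(At,A^{-r/2}\delta)\le2N^*(t,\delta)$ for $1\le A<1/t$. So if $N\ge CN^*(t_{j'},\delta)$, then by Theorem~\ref{thm:up} one of the first $j'$ estimators fails with probability at most $\sum_{i\le j'}2^{-(j'-i)r/2}\delta\le C\delta$. Choose $t_{j'}\in(t/6,t/3]$ and absorb the constants by Lemma~\ref{lem:basic}(ii). For Markov processes $\Lambda=1$, and the bound on the mean follows by integrating the tail.
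\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
Let $\nH_0\subseteq\nH$ be a maximal set whose losses are pairwise more than $\gamma$ apart in $L_1(\mathcal Z,\operatorname{vol})$. On $m$ independent uniform points, a given pair has empirical distance at most $\gamma/2$ with probability at most $e^{-\gamma m/8}$, by Chernoff's bound. Write $\nN=\nN_1(\gamma/8,m)$. If $\gamma m/8>2\log(\nN+1)$, then $|\nH_0|\le\nN$, since otherwise some sample would separate $\nN+1$ functions by more than $\gamma/2$. In (a) we may take $m$ arbitrarily large. In (b) the condition holds for $m=n$, by the assumption on $N$ and the choice of $\gamma$ below.

We estimate $R(h,\cdot)$ by $\hat R(h_0,\cdot)$, where $h_0$ is the nearest element of $\nH_0$. The theorems apply to $\nH_0$, so it remains to bound $g=R(h,\cdot)-R(h_0,\cdot)$. By Jensen's inequality, $\EE|g(x_N)|\le D_1\gamma$.

(a) Let $s'=\min\{s,1\}$. Partition $[0,1]^D$ into at most $Ct^{-D/s'}$ cubes on which all functions in $\nF-\nF$ oscillate by at most $t/2$. A cube that contains a point with $|g|>t$, for some $h$, has probability at most $2D_1\gamma/t$. For $\gamma=c\,\delta t^{1+D/s'}$, all such cubes together have probability at most $\delta$.

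(b) Here $\int|g|\le D_1\gamma/D_0$. Comparing the supremum and $L_1$ norms of the Taylor polynomial on a cube of side $\varrho$ gives $\sup|g|\le C(\varrho^s+\varrho^{-D}\gamma)$. This is at most $t$ for $\varrho=ct^{1/s}$ and $\gamma=c't^{1+D/s}$ with small $c$ and $c'$.
\end{proof}

\section{Discussions}
The coefficient $\theta(1)$ is the expected uniform distance between the finite-history risk and the risk given the entire past. When it vanishes, Theorem~\ref{thm:up} is a guarantee for the full-history risk. In general, $\theta(1)$ is the approximation error caused by the choice of $d$.

The regularity required of a profile affects only logarithmic factors in the upper bound. Suppose that $\bt_j$ merely decreases to zero. The proof of Theorem~\ref{thm:up} then holds with $r=0$ up to the first inequality in \eqref{eq:sum}. Since $\Psi_v\le n$, only $\lambda\le2M/(\eps\delta)$ contributes to that sum. Thus $N\ge CN^*(t,\delta)$ gives failure probability at most $C\delta\log^3(2/(t\delta))$. In particular, the problem is learnable whenever $\theta(j)\to0$.

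The factor $1/\delta$ in $N^*$ has a simple cause. The histories that are hard to learn may together have probability of order $\delta$, and then only that fraction of the sample is informative about them. A lower bound on the density prevents this, and for exponential mixing Theorem~\ref{thm:sup} depends only polylogarithmically on $1/\delta$.

Our optimality claim concerns Theorem~\ref{thm:up}. The processes in Theorem~\ref{thm:low} have no density, and we do not claim that Theorem~\ref{thm:sup} or the covering numbers in Corollary~\ref{cor:inf} are sharp. The estimator needs to know $s$ and $B$. Problem \eqref{eq:est} is convex, but we have not analyzed the cost of solving it.

\section{Conclusion and possible extensions}
We have determined, up to constant factors, how many samples are needed to minimize a H\"older smooth conditional risk over a finite class. Neither mixing nor a density is required. Dependence matters only through the information about the next loss that the finite history leaves out, and its cost is the factor $\Lambda(t,\delta)$.

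Natural next steps are adaptation to unknown smoothness and history length, and a chaining version of Lemma~\ref{lem:conc} for large infinite classes. Since Lemma~\ref{lem:count} holds for arbitrary sequences of histories, it may also be useful for non-stationary processes.

\renewcommand{\refname}{\normalsize References}
\end{document}
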